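# The number of significant steps of free-steering relaxation methods for entropy-like costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider dual coordinate ascent for separable strictly convex costs and consistent linear constraints. The constraints are relaxed in an arbitrary order, and the solution may lie on the boundary of the domain of the cost. Since an arbitrary order can waste any number of iterations, we count the steps that move the primal iterate by at least $\epsilon$. For the entropy there are $O(\epsilon^{-1}\ln\epsilon^{-1})$ such steps, with a constant that depends on the data but not on the order; the usual ascent estimate gives $O(\epsilon^{-2})$. Line searches may be inexact, and safeguarded overrelaxation is allowed for each constraint that involves a variable with an interior optimal value. The bound is attained on a $3\times3$ matrix scaling problem on which the cyclic order makes only $O(\epsilon^{-1})$ such steps. For smooth costs whose second derivatives grow like $t^{\alpha-2}$ at the boundary, $0<\alpha<1$, we obtain $O(\epsilon^{\alpha-2}\ln\epsilon^{-1})$, and the exponent is best possible.

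**Key words.** Entropy maximization, matrix scaling, dual coordinate ascent, free-steering relaxation, B-functions, complexity.

## 1 Introduction

We are concerned with the problem

$$\text{minimize } f(x)=\sum_{j=1}^n f_j(x_j)\quad\text{subject to } Ax\le b, \tag{1.1}$$

where $A$ is an $m\times n$ matrix with nonzero rows $a^i$, and each $f_j$ resembles $t\ln t$ or $-t^\alpha/\alpha$ (cf. §2). Some or all of the constraints may be equalities.

Relaxation methods for (1.1) adjust one multiplier at a time. They include Bregman's method [Bre67] and the scaling of matrices to given row and column sums. Kiwiel [Kiw97] proved that their primal iterates $x^k$ converge under *free steering*, that is, whenever each constraint is relaxed infinitely often. His theorem holds even if the dual problem has no solution. This is the case for the entropy when the optimal $x^*$ has zero components.

No rate in terms of $k$ can hold for all such orders, because one constraint may be neglected for arbitrarily long. One can ask instead how many steps make a difference. Let

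$$N(\epsilon)=\#\{k:|x^{k+1}-x^k|\ge\epsilon\}.$$

A bound on $N(\epsilon)$ that is valid for all orders applies to every implementation of the rule "relax any constraint that is violated by at least $\epsilon$". The ascent estimate in [Kiw97, Lemma 3.4] gives $N(\epsilon)=O(\epsilon^{-2})$ for our costs. We know of no better order-independent bound in the literature when $x^*$ lies on the boundary.

Sharper results are of three kinds.

First, there are rates for prescribed orders. Almost cyclic relaxation converges linearly under regularity conditions that exclude boundary solutions [LuT92]. Peyré [Pey26] gives sublinear rates for alternating entropy projections with bounded dual iterates. For Sinkhorn's cyclic method with a boundary solution, Wang obtained the rate $O(k^{-1}\ln k)$ [Wan26a] and then the sharp rate $O(k^{-1})$ [Wan26b].

Second, for relaxed orthogonal projections onto finitely many subspaces of $\mathbb R^n$ in any order, Güntürk and Thao [GuT19] showed that $\sum_k|x^{k+1}-x^k|^s<\infty$ for all $s>0$. They use the geometric decrease of the error over each sweep, which fails at a boundary solution.

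Third, Voráček and Werner [VoW24] bounded the work of coordinate descent on a maximum of affine functions, using a weighted sum of the sorted values of these functions.

We show that $N(\epsilon)=O(\epsilon^{-1}\ln\epsilon^{-1})$ for the entropy, for every feasible system of constraints and uniformly over all orders (Theorem 4.3). We impose one restriction on Kiwiel's algorithm: a constraint whose variables all have boundary optimal values may not be overrelaxed. This restriction is void in matrix scaling. The logarithm cannot be removed (Theorem 5.1), because a suitable order transfers mass from one vanishing variable to another in many small portions, and then removes each portion slowly. For costs of power type we find that the critical exponent for $\sum_k|x^{k+1}-x^k|^s$ is $2-\alpha$.

The paper is organized as follows. In §2 we describe the costs and the algorithm. In §3 we state three lemmas on linear and nearly linear problems. The upper bound is proved in §4 and the lower bounds in §5. Some remarks are collected in §6. The Appendix contains the proofs for §3.

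We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, and $x_H$ for the subvector indexed by $H$. The effective domain of $f$ is $C_f$, and $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. The relation $s\asymp t$ means that $s$ and $t$ are within constant positive factors of each other.

## 2 Entropy-like costs and the algorithm

A closed proper strictly convex function $\psi$ on $\mathbb R$ that is essentially smooth is a *B-function* if $D_\psi(s,\cdot)$ has bounded level sets for every $s\in C_\psi$ [Kiw97, Lemma 2.4(d)]. Let $P$ be the set of $p\in\mathbb R^m$ such that $-A^Tp\in\operatorname{im}\partial f$ and $p_i\ge0$ for each inequality constraint.

**Assumption 2.1.** (i) Each $f_j$ is an essentially smooth B-function with a continuous positive second derivative on the interior of $C_{f_j}$.

(ii) Problem (1.1) has a feasible point in $C_f$, and $P\ne\emptyset$. Hence (1.1) has a unique solution $x^*$ [Kiw97, Theorem 3.12 and §7].

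(iii) Let $Z=\{j:x_j^*\in\operatorname{bd}C_{f_j}\}$. There is $\alpha\in(0,1]$ such that, for each $j\in Z$, $|t-x_j^*|^{2-\alpha}f_j''(t)$ has a finite positive limit as $t\to x_j^*$.

**Examples 2.2.** Conditions (i) and (iii) hold with $\alpha=1$ for $t\ln t$, $t\ln t-t$ and $t\ln t+(1-t)\ln(1-t)$. They hold for $-t^\alpha/\alpha$ with $0<\alpha<1$, and with $\alpha=1/2$ for $-(1-t^2)^{1/2}$. Each $f_j$ may have its own positive factor and linear term.

For $p\in P$ let
$$q(p)=-f^*(-A^Tp)-\langle p,b\rangle,\qquad x(p)=\nabla f^*(-A^Tp),\qquad r(p)=Ax(p)-b.$$

**Algorithm 2.3.**

*Step 0 (Initiation).* Choose $p^1\in P$, $\omega_{\max}\in[1,2)$ and $\kappa_D\in(0,1]$. Set $k=1$. Throughout, $x^k=x(p^k)$ and $r^k=r(p^k)$.

*Step 1 (Coordinate selection).* Choose any $i_k\in\{1{:}m\}$.

*Step 2 (Linesearch).* Add $t_k$ to component $i_k$ of $p^k$ to get $p^{k+1}\in P$ with
$$r^{k+1}_{i_k}=(1-\omega_k)r^k_{i_k}\quad\text{for some }\omega_k\in[0,\omega_{\max}],$$
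$$q(p^{k+1})-q(p^k)\ge\kappa_DD_f(x^{k+1},x^k)\quad\text{if }\omega_k>1. \tag{2.1}$$
Increase $k$ by 1 and go to Step 1.

This is Algorithm 2.10 of [Kiw97] without its lower bound on $\omega_k$.

**Assumption 2.4.** We have $\omega_k\le1$ whenever the support of $a^{i_k}$ is contained in $Z$.

For $t\ln t$ and equality constraints with all $b_i\ne0$, no row is supported in $Z$. Assumptions 2.1 and 2.4 are in force in §§2 and 4. There, constants depend only on the *data* $f,A,b,p^1,\omega_{\max},\kappa_D$.

After translating and reflecting variables, we may suppose that $x^*=0$ and $C_{f_j}\subset[0,\infty)$ for $j\in Z$. We represent $p$ by
$$u=(u_0,u_1,\dots,u_n)=(\langle p,b\rangle,-A^Tp).$$
Then $u_0\ge0$ and $u_j=f_j'(x_j)$. Define
$$h_0=u_0,\quad g_0=1,\qquad h_j=D_{f_j}(0,x_j),\quad g_j=x_j\quad(j=1{:}n).$$
As functions of $u_j$ these satisfy $h_j'=g_j$, and $g_j'=1/f_j''(x_j)$ for $j\ge1$. The duality gap is
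$$G(u)=\sum_{j=0}^nh_j(u_j)=f(x^*)-q(p).$$
It does not increase, so all steps lie in the convex set $\Omega=\{u:u_0\ge0,\ G(u)\le G^1\}$, where $G^1$ is the initial gap and $u_j$ ranges over $\operatorname{im}f_j'$.

**Lemma 2.5.** *The following hold on $\Omega$.*

(a) *The point $x$ is bounded. For $j\in\{1{:}n\}\setminus Z$ we have $f_j''(x_j)\asymp1$. For $j\in Z$ we have $f_j''(x_j)\asymp x_j^{\alpha-2}$ and $h_j\asymp x_j^\alpha$.*

(b) *$D_f(x',x)\ge c|x'-x|^2$ for some $c>0$, also when $x'$ is a limit of such points.*

(c) *Each $x_j$, and each $\ln x_j$ with $j\in Z$, is a Lipschitz function of $u_j$. For $j\ge1$, $\ln g_j'$ is uniformly continuous in $u_j$, and also in $\ln x_j$ if $j\in Z$.*

**Proof.** We have
$$D_{f_j}(s,t)=\int_s^t(\theta-s)f_j''(\theta)\,d\theta. \tag{2.2}$$
The interval $\{t:D_{f_j}(0,t)\le G^1\}$ is bounded because $f_j$ is a B-function. By (2.2) and essential smoothness, it stays away from every nonzero endpoint of $C_{f_j}$. On its closure, $f_j''$ (if $j\notin Z$) or $t^{2-\alpha}f_j''(t)$ (if $j\in Z$) is therefore continuous and positive. The assertions follow from this, (2.2) and $d\ln x_j/du_j=1/(x_jf_j''(x_j))$. ∎

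Fix $\gamma\in(1/2,1/\omega_{\max})$ and let $\mathcal D=\{\pm(b_i,-a^i):i=1{:}m\}$. A step with $t_k\ne0$ moves the current $u$ to $u+|t_k|d$ with $d\in\mathcal D$. Along it, the function $\varphi(s)=\langle d,g(u+sd)\rangle$ increases from $-|r^k_{i_k}|$ to $(\omega_k-1)|r^k_{i_k}|$.

**Lemma 2.6.** *There are constants $c_0,\eta\in(0,1/2]$ such that each such step has the following properties.*

(a) *$|x^{k+1}-x^k|\asymp\omega_k|r^k_{i_k}|$.*

(b) *If $\omega_k\le1$, then $\varphi\le0$ on the step, and $\varphi\le-|r^k_{i_k}|/2$ on an initial part $[0,s]$ of it with $s\ge c_0|x^{k+1}-x^k|$.*

(c) *If $\omega_k>1$, then $|t_k|\ge c_0|x^{k+1}-x^k|$ and $G$ decreases by at least $c_0t_k^2$. If moreover $|t_k|\le\eta$, then $\varphi(\gamma|t_k|)\le-c_0|r^k_{i_k}|$.*

**Proof.** The increase of $\varphi$ equals $\sum_j|a_j^{i_k}||x_j^{k+1}-x_j^k|$, and $x_j$ does not move if $a_j^{i_k}=0$. This gives (a). Since $\varphi'=\sum_j(a_j^{i_k})^2g_j'$ is bounded, (b) holds with $s$ the point where half of the increase has occurred.

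In (c), Assumption 2.4 and Lemma 2.5 give $|t_k|\asymp|x^{k+1}-x^k|$, and then (2.1) gives the decrease of $G$. Choose $\kappa>1$ with $\kappa\gamma\omega_{\max}<1$. By Lemma 2.5(c), for small $\eta$ the derivative $\varphi'$ varies by a factor of at most $\kappa$ on the step. Hence $\varphi(\gamma|t_k|)-\varphi(0)\le\kappa\gamma\omega_k|r^k_{i_k}|$. ∎

## 3 Paths with finitely many directions

Let $(d_i)_{i\in I}$ be a finite family of vectors. A *path* is a finite sequence
$$v^k=v^{k-1}+s_kd^k,\qquad s_k>0,\quad d^k=d_{i_k},\quad k=1{:}K.$$
Its $k$th *edge* has *length* $s_k$ and *test point* $\hat v^k=v^{k-1}+\gamma s_kd^k$. A vector $\beta$ is *$\theta$-separated* from a family $\mathcal L$ of subspaces if, for each $L\in\mathcal L$, either $\beta\in L$ or $\operatorname{dist}(\beta,L)>\theta$. If $\mathcal L$ is finite, every $\beta$ is $\theta$-separated for some $\theta>0$.

In the next three lemmas $W=\operatorname{diag}(w_j)$ has arbitrary positive diagonal entries. The objects $\mathcal L$, $C$ and $\eta_0$ depend only on the directions and on $\gamma$. Their independence of $W$ is needed because the derivatives $g_j'$ have different orders of magnitude near the boundary.

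**Lemma 3.1.** *There are a finite family $\mathcal L$ of subspaces of $\mathbb R^I$ and a constant $C$ with the following property. Let $\delta>0$, let $\beta$ be $C\delta$-separated from $\mathcal L$, and let a path satisfy*
$$\langle d^k,W\hat v^k\rangle+\beta_{i_k}\le\delta\quad\forall k. \tag{3.1}$$
*Then $E_k=\frac12\langle v^k,Wv^k\rangle+\sum_{l\le k}s_l\beta_{i_l}$ satisfies $E_k\le E_0+C\delta^2/\min_jw_j$ for all $k$. In dimension zero the last term is read as $0$.*

**Lemma 3.2.** *There is $C$ such that, if $v^0=0$, $\delta>0$ and $\langle d^k,W\hat v^k\rangle\le\delta$ for all $k$, then $|Wv^k|\le C\delta$ for all $k$.*

**Lemma 3.3.** *Suppose the directions are nonzero, with components indexed by $0{:}n$. There are $\eta_0>0$ and $C$ with the following property. Let $g_0\equiv1$, and let $g_j\in C^1(\mathbb R)$ satisfy $|g_j'/w_j-1|\le\eta_0$ for $j=1{:}n$. If $\langle d^k,g(\hat v^k)\rangle\le0$ for all $k$, then $\sum_ks_k\le C|v^K-v^0|$.*

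For a fixed $W$, Lemma 3.2 is close to the boundedness theorems for successive projections in [ADW84, Mes96], and Lemma 3.3 to the finite length theorem in [GuT19]. Bounds that are uniform in $W$ were found for a single weighted projection in [Ste89, Tod90].

## 4 Counting the steps

Call a path $u^0,\dots,u^K$ in $\Omega$ with directions in $\mathcal D$ *admissible* if each edge is assigned one of two types and satisfies the condition for that type:

- a *plain* edge has $\langle d^k,g(u^k)\rangle\le0$;
- an *overrelaxed* edge has $\langle d^k,g(\hat u^k)\rangle\le0$, $s_k\le\eta$ and $G(u^k)\le G(u^{k-1})-c_0s_k^2$.

For $\epsilon\in(0,1]$, an edge *counts* if the inner product in its condition is at most $-\epsilon$. Let $L_\epsilon$ be the total length of the edges that count.

Since $g$ is monotone, $\langle d^k,g(\hat u^k)\rangle$ is at most $0$ for every edge, and at most $-\epsilon$ for an edge that counts. Subdividing plain edges preserves admissibility and does not decrease $L_\epsilon$. In Lemmas 4.1 and 4.2, superscripts refer to the vertices of a path.

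Define
$$\lambda_j=u_j\quad(j\in\{0{:}n\}\setminus Z),\qquad\lambda_j=\ln(x_j+\epsilon)\quad(j\in Z).$$
By Lemma 2.5(c) we may decrease $\eta$ so that, for every $\epsilon$, an edge of length at most $\eta$ changes each $\lambda_j$ by at most 1. An *$\epsilon$-piece* is an admissible path such that $\max_{j,k}|\lambda_j^k-\lambda_j^0|\le2$, and such that either this maximum is at least 1 or $L_\epsilon\ge\epsilon^{\alpha-1}$.

Let $y_j=h_j+\epsilon^\alpha$ for $j\in Z$, so that $y_j\asymp(x_j+\epsilon)^\alpha$. With $S_l$ the $l$th elementary symmetric polynomial, put
$$\Phi=(\Phi_0,\dots,\Phi_{|Z|}),\qquad\Phi_0=G,\qquad\Phi_l=\ln S_l(y).$$
The $\Phi_l$ are smooth substitutes for sums of sorted values such as those in [VoW24]. The increment of $\Phi$ over an $\epsilon$-piece is bounded by a constant. A vector is *lexicographically negative* if it is nonzero and its first nonzero component is negative.

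**Lemma 4.1.** *Consider a sequence of $\epsilon$-pieces, with $\epsilon\in(0,1]$ varying along the sequence. If the increments of $\Phi$ over these pieces converge to $z$, then $z$ is lexicographically negative.*

**Proof.** We pass to subsequences freely. The symbols $o$ and $O$ refer to the sequence of pieces and are uniform along each piece.

Clearly $z_0\le0$, so suppose $z_0=0$. Then the lengths of the overrelaxed edges tend uniformly to zero. After subdividing the plain edges, we have $\max_ks_k\to0$. Call an index $j$ *still* if the oscillation of $\lambda_j$ tends to zero. We may assume that the other oscillations have positive limits.

*(1) The primal points are nearly constant.* We use the localization idea of [Kiw97, Lemma 3.10]. Let $x^K\to\bar x$ and $\bar g=(1,\bar x)$. For $\tau>0$, let $k_0$ be the least index with $\|x^k-\bar x\|_\infty\le\tau$ for $k_0\le k\le K$. Since $\mathcal D$ is finite, for small $\tau$ all edges after $k_0$ satisfy
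$$\langle d^k,\bar g\rangle\le0. \tag{4.1}$$
The function $G(u)-\langle\bar g,u\rangle-D_f(\bar x,x)$ has zero gradient. Hence
$$o(1)=G(u^K)-G(u^{k_0})\le D_f(\bar x,x^K)-D_f(\bar x,x^{k_0}).$$
By (2.2), $D_f(\bar x,x^K)\to0$, so $x^{k_0}\to\bar x$. As the edges are short, $k_0=0$ eventually.

Thus (4.1) holds for all edges and, $\tau$ being arbitrary, $x\to\bar x$ uniformly. The index $0$ is still, because $u_0=G-\sum_{j\ge1}h_j$.

*(2) Large and small variables.* Put $\sigma_j=x_j^0+\epsilon$ for $j\in Z$, and $\sigma_j=1$ otherwise. We may assume that the $\sigma_j$, their ratios and the ratios $x_j^0/\epsilon$, $j\in Z$, converge in $[0,\infty]$. By (1), $j$ is still unless $\sigma_j\to0$. We define a set $R\subset Z$ and a scale $\sigma\to0$ as follows.

- *Case A: some index is not still.* Among such indices choose $j_*$ with $\sigma_{j_*}$ of the largest order. Let $\sigma=\sigma_{j_*}$ and $R=\{j:\sigma_j=O(\sigma)\}$.
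- *Case B: all indices are still.* Let $R=\{j\in Z:x_j^0=o(\epsilon)\}$. Stillness allows us to choose $\sigma>0$ with $\sigma=o(\epsilon)$ and $x_j\le\sigma$ along the piece for $j\in R$.

Let $H=\{0{:}n\}\setminus R$ and $J=H\setminus\{0\}$. In both cases $x_R=O(\sigma)$, and each $j\in H$ is still and has $\sigma=o(\sigma_j)$. For $j\in H\cap Z$ we have $x_j\asymp\sigma_j$, and the oscillation of $\ln x_j$ tends to zero.

Put $w_j=g_j'(u_j^0)$ for $j\in J$, $W=\operatorname{diag}(w_j)$ and $\rho=\max_{j\in H}\sigma_j^{\alpha-1}\ge1$. By Lemma 2.5,
$$w_j\asymp\sigma_j^{2-\alpha},\quad g_j'=(1+o(1))w_j\quad(j\in J),\qquad u_j-u_j^0=o(\sigma_j^{\alpha-1})\quad(j\in H). \tag{4.2}$$
For $j\in H$, let $\tilde g_j$ agree with $g_j$ on the range of $u_j$ along the piece, and continue it by its tangent lines. The estimate for $g_j'$ then holds for $\tilde g_j'$ on all of $\mathbb R$.

*(3) Splitting the path.* We separate the motion driven by $H$ from the rest. Starting with $\pi^0=u^0$ and $v^0=0$, set
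$$\pi^k=\pi^{k-1}+s_k'd^k,\qquad v^k=v^{k-1}+s_k''d^k,\qquad s_k''=s_k-s_k'.$$
Here $s_k'$ is the largest $s\in[0,s_k]$ with
$$\langle d_H^k,\tilde g_H(\pi_H^{k-1}+\gamma sd_H^k)\rangle\le0;$$
we take $s_k'=0$ if there is no such $s$ or if $d_H^k=0$. Then $u^k=\pi^k+v^k$ and $\hat u^k=\hat\pi^k+\hat v^k$.

If $s_k''>0$, then $\langle d_H^k,\tilde g_H(\hat\pi_H^k)\rangle\ge0$. Subtract this from $\langle d^k,g(\hat u^k)\rangle$ and use (4.2). With $M=\max_k|Wv_J^k|$, we get
$$\langle d_J^k,W\hat v_J^k\rangle+\langle d_R^k,g_R(\hat u_R^k)\rangle\le\langle d^k,g(\hat u^k)\rangle+o(1)M\quad\text{if }s_k''>0. \tag{4.3}$$
Lemma 3.2, applied to the nontrivial edges of $v_J$, gives $M\le O(\sigma)+o(1)M$. Therefore
$$M=O(\sigma). \tag{4.4}$$
In particular, $v_j^K=O(\sigma\sigma_j^{\alpha-2})=o(\sigma_j^{\alpha-1})$ for $j\in J$.

To estimate $v_0^K$, note that $\bar g_j\ne0$ only if $j\in H$ and $\sigma_j\asymp1$. By (4.1) and (4.2),
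$$0\ge\langle\bar g,v^K\rangle\ge\langle\bar g,u^K-u^0\rangle\to0,$$
so $v_0^K\to0$. Consequently $|\pi_H^K-\pi_H^0|=o(\rho)$. Lemma 3.3, applied to the nontrivial edges of $\pi_H$, yields
$$\sum_ks_k'=o(\rho). \tag{4.5}$$

*(4) Case B is impossible.* By (4.3) and (4.4), an edge with $s_k''>0$ eventually has $\langle d^k,g(\hat u^k)\rangle\ge-O(\sigma)>-\epsilon$, so it does not count. Since $\sigma_j\ge\epsilon$ for all $j$, (4.5) gives $L_\epsilon=o(\epsilon^{\alpha-1})$. All indices being still, this contradicts the definition of a piece.

*(5) In Case A the small variables lose energy.* Let
$$\xi=x_R/\sigma,\qquad F=\sigma^{-\alpha}\sum_{j\in R}h_j.$$
Both are bounded, and by Lemma 2.5(c) each edge changes $\xi$ by $o(1)$.

Suppose that indices $k_1$ satisfy $F^{k_1}\ge\max_kF^k-o(1)$, and let $\xi^{k_1}\to\bar\xi$. We claim that
$$F^{k_1}\le F^0+o(1)\quad\text{and}\quad\xi^k\to\bar\xi\ \text{ uniformly for }k\le k_1. \tag{4.6}$$

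Apply Lemma 3.1 to the family $(d_J)_{d\in\mathcal D}$. The fixed vector $\beta=(\langle d_R,\bar\xi\rangle)_{d\in\mathcal D}$ is $\theta$-separated from $\mathcal L$ for some $\theta>0$. For $\tau>0$, let $k_0$ be the least index with $\|\xi^k-\bar\xi\|_\infty\le\tau$ for $k_0\le k\le k_1$.

By (4.3) and (4.4), the nontrivial edges of $v$ between $k_0$ and $k_1$ eventually satisfy (3.1), with $\sigma\beta$ in place of $\beta$ and $\delta=(1+\max_{\mathcal D}\|d\|_1)\tau\sigma$. For small $\tau$ the separation hypothesis holds. Lemma 3.1 and (4.4) then give
$$\sigma\langle\bar\xi,v_R^{k_1}-v_R^{k_0}\rangle\le O(\sigma^2/\min_Jw_j)=o(\sigma^\alpha).$$
Since $\rho=O(\sigma^{\alpha-1})$, (4.5) shows that the same bound $o(\sigma^\alpha)$ holds with $u$ in place of $v$.

Let $B=\sigma^{-\alpha}\sum_{j\in R}D_{f_j}(\sigma\bar\xi_j,x_j)$. The function $F-B-\sigma^{1-\alpha}\langle\bar\xi,u_R\rangle$ is constant along the piece, so
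$$-o(1)\le F^{k_1}-F^{k_0}\le B^{k_1}-B^{k_0}+o(1). \tag{4.7}$$
By (2.2),
$$B\asymp\sum_{j\in R}\int_{\bar\xi_j}^{\xi_j}(t-\bar\xi_j)t^{\alpha-2}\,dt,$$
which tends to zero if and only if $\xi\to\bar\xi$. Thus $B^{k_1}\to0$, and (4.7) gives $\xi^{k_0}\to\bar\xi$. This forces $k_0=0$ eventually. Since $\tau$ was arbitrary, (4.6) follows.

Taking for $k_1$ a maximizer of $F$, we obtain $\max_kF^k\le F^0+o(1)$. If $\lim(F^K-F^0)\ge0$, we could then take $k_1=K$ in (4.6), and $j_*$ would be still. Hence
$$\lim(F^K-F^0)<0. \tag{4.8}$$

*(6) The increment of $\Phi$.* Let $l=|H\cap Z|$. For $j\in H\cap Z$, $y_j$ is constant up to a factor $1+o(1)$ by (4.2), and $y_R=o(y_j)$. Therefore $S_i(y)=(1+o(1))S_i(y_{H\cap Z})$ for $i\le l$, which gives $z_1=\dots=z_l=0$. Similarly,
$$S_{l+1}(y)=(1+o(1))\Big(\prod_{j\in H\cap Z}y_j\Big)\big(\sigma^\alpha F+|R|\epsilon^\alpha\big).$$
The last factor is $\asymp\sigma^\alpha$, so (4.8) gives $z_{l+1}<0$. ∎

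**Lemma 4.2.** *There is a constant $C$ such that $L_\epsilon\le C\epsilon^{\alpha-1}\ln(2/\epsilon)$ for every admissible path and every $\epsilon\in(0,1]$.*

**Proof.** Let $Q$ be the closure of the set of increments of $\Phi$ over all $\epsilon$-pieces, for all $\epsilon\in(0,1]$. It is compact, and by Lemma 4.1 its elements are lexicographically negative. The same is true of its convex hull, which therefore omits $0$. Hence there is a vector $\ell$, independent of $\epsilon$, such that $\langle\ell,\Phi\rangle$ decreases by at least 1 over every $\epsilon$-piece.

Subdivide the given path so that all $s_k\le\eta$. Cut off its shortest initial segment that is an $\epsilon$-piece, and repeat as long as possible. Each resulting piece, and the remainder, has $L_\epsilon\le2\epsilon^{\alpha-1}$. On $\Omega$, each $\Phi_l$ ranges over an interval of length $O(\ln(2/\epsilon))$. So there are $O(\ln(2/\epsilon))$ pieces. ∎

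We can now state the main result.

**Theorem 4.3.** *Under Assumptions 2.1 and 2.4 there is a constant $C$, depending only on the data, such that the following hold for every run of Algorithm 2.3 and every $\epsilon\in(0,1]$.*

(a) $\displaystyle\sum_{k:\,|r^k_{i_k}|\ge\epsilon}|x^{k+1}-x^k|\le C\epsilon^{\alpha-1}\ln(2/\epsilon)$.

(b) *$N(\epsilon)\le C\epsilon^{\alpha-2}\ln(2/\epsilon)$. In particular, $\sum_k|x^{k+1}-x^k|^s<\infty$ for all $s>2-\alpha$.*

(c) *If $\alpha=1$, then any $K\ge1$ steps, consecutive or not, have total primal length at most $C\ln(2K)$.*

**Proof.** It suffices to consider a finite initial part of the run. By Lemma 2.6(c), at most $G^1/(c_0\eta^2)$ steps have both $\omega_k>1$ and $|t_k|>\eta$. These contribute a bounded amount to the sum in (a), and they cut the run into boundedly many admissible paths.

Split each step with $\omega_k\le1$ at the point given by Lemma 2.6(b). By Lemma 2.6(b,c), each step of these paths with $|r^k_{i_k}|\ge\epsilon$ contributes at least $c_0|x^{k+1}-x^k|$ to $L_{c_0\epsilon}$. Lemma 4.2 now gives (a).

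By Lemma 2.6(a), $|x^{k+1}-x^k|\le C|r^k_{i_k}|$. Hence (a) implies the bound on $N(\epsilon)$, and summation over dyadic values of $\epsilon$ completes (b). For (c), use (a) with $\epsilon=1/K$; each step not covered by (a) has length $O(1/K)$. ∎

Kiwiel's linesearch also requires, for a fixed $\omega_{\min}>0$, that a nontrivial step either has $\omega_k\ge\omega_{\min}$ or reduces the multiplier of an inequality to zero. Call a constraint *$\epsilon$-violated* if $|r_i|\ge\epsilon$ for an equality, or $|\max\{p_i+r_i,0\}-p_i|\ge\epsilon$ for an inequality.

**Corollary 4.4.** *Suppose that Assumptions 2.1 and 2.4 hold and that Kiwiel's linesearch is used. If each iteration relaxes an arbitrary $\epsilon$-violated constraint, then none remains after $O(\epsilon^{\alpha-2}\ln(2/\epsilon))$ iterations. The constant depends only on the data and $\omega_{\min}$.*

**Proof.** By Lemma 2.6(a), the steps with $\omega_k\ge\omega_{\min}$ have length at least $c\epsilon$ for some $c>0$. Between two reductions of the same multiplier to zero there is such a step on that constraint. Hence there are at most $2N(c\epsilon)+m$ iterations. ∎

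## 5 Lower bounds

Consider the cost $\sum(t\ln t-t)$, summed over the five variable entries of
$$\begin{pmatrix}x_1&y&0\\0&x_2&z\\0&0&x_3\end{pmatrix},$$
with all row and column sums required to equal 1. The only feasible point is the identity matrix. Take $p^1=0$, so that all five entries start at 1. An exact step ($\omega_k=1$) divides a row or column by its sum. Its Euclidean length is at least $|r^k_{i_k}|/\sqrt2$.

**Theorem 5.1.** *For this problem and exact steps, the following hold.*

(a) *For each $\epsilon\in(0,1/144)$ there is an order that begins with at least*
$$\frac1{2\epsilon}\log_8\frac1{144\epsilon}$$
*steps, each of which relaxes an $\epsilon$-violated constraint.*

(b) *For any cyclic order, $N(\epsilon)=O(1/\epsilon)$.*

**Proof.** (a) First normalize column 2. Then $y=1/2$, $z=1$ and
$$x_2=1-y,\qquad x_3=1. \tag{5.1}$$
We use two double steps, both of which preserve (5.1).

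- *Draining* normalizes column 3 and then row 3. It fixes $y$ and replaces $z$ by $z'=z/(1+z)$, so $1/z$ increases by 1. The two violations are $z$ and $z'$.
- *Refilling* normalizes row 2 and then column 2. It replaces $z$ by $z'=z/(1-y+z)$ and preserves $yz/x_2=zy/(1-y)$. The two violations are $|y-z|$ and $|y-z'|$.

Alternate two phases: drain while $z\ge2\epsilon$, and then refill while $z<4\epsilon$. A draining phase ends with $z\in[\epsilon,2\epsilon)$, and all its violations are at least $\epsilon$.

Suppose that a refilling phase starts with $144\epsilon\le y/(1-y)\le1$. As long as $y\le1/2$, we have $z'\le2z<8\epsilon$. So $z$ has grown by a factor less than 8 during the phase, and the invariant gives $y/(1-y)\ge18\epsilon$, whence $y\ge9\epsilon$. By induction, all violations are at least $\epsilon$, each refilling multiplies $z$ by at least $1/(1-\epsilon)$, and $y$ decreases. Hence the phase ends, having divided $y/(1-y)$ by less than 8.

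Initially $y/(1-y)=1$, so at least $\log_8(1/(144\epsilon))$ refilling phases can be carried out. The draining phase after each of them raises $1/z$ from at most $1/(4\epsilon)$ to more than $1/(2\epsilon)$. This takes more than $1/(2\epsilon)$ single steps. The run may then be continued cyclically.

(b) Here $A$ is injective, so Lemma 2.5(a) gives $G\le C|x-x^*|\le C'|r|$. Each component of $r$ vanishes at some time during a cycle. Therefore $|r|^2$ at the start of the cycle is at most a constant times $\sum|x^{k+1}-x^k|^2$ over the cycle. An exact step decreases $G$ by $D_f(x^{k+1},x^k)\ge c|x^{k+1}-x^k|^2$.

Thus each cycle decreases $G$ by at least $c'G^2$, and $G=O(1/k)$ after $k$ steps. It follows that $N(\epsilon)\le k+O(1/(k\epsilon^2))$. Take $k=\lceil1/\epsilon\rceil$. ∎

**Example 5.2.** The exponent in Theorem 4.3(b) is best possible for each $\alpha$. Let $\psi(t)=-t^\alpha/\alpha$ if $\alpha<1$, and $\psi(t)=t\ln t-t$ if $\alpha=1$. Minimize $x_1^2/2+\psi(x_2)$ subject to $x_1+x_2=0$ and $x_1=0$. Start from $x=(0,1)$ and alternate exact steps.

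The successive values $z_k$ of $x_2$ decrease to zero and satisfy
$$\psi'(z_k)=\psi'(z_{k-1})-z_k,\qquad z_0=1.$$
The $k$th step on the second constraint has length $z_k$. For $\epsilon\le1/2$, sum this recursion from the first $k$ with $z_k<2\epsilon$ to the first $k$ with $z_k<\epsilon$. This gives
$$\psi'(2\epsilon)-\psi'(\epsilon)\le2\epsilon(N(\epsilon)+1).$$
So $N(\epsilon)+1\ge c\epsilon^{\alpha-2}$ for some $c>0$, and $\sum_k|x^{k+1}-x^k|^{2-\alpha}=\infty$.

## 6 Additional remarks

Theorem 4.3 uses neither Slater's condition nor a bound on the multipliers. It also does not require that every constraint be chosen infinitely often. When Kiwiel's linesearch is used and every constraint is chosen infinitely often, his theorem identifies the limit as $x^*$.

The constant in Theorem 4.3 comes from a compactness argument, and we have not estimated its dependence on the size of the problem. For $\alpha<1$, our upper and lower bounds differ by a logarithm. We make no claim about runs that violate Assumption 2.4.

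## A Appendix

**Proof of Lemma 3.1.** By scaling we may take $\delta=1$. We use induction on the dimension $n$. For $n=0$, take $C=1$ and let $\mathcal L$ consist of the coordinate hyperplanes. Then (3.1) forces $\beta_{i_k}\le0$.

Let $n\ge1$. Enlarging $\mathcal L$ or $C$ preserves the assertion. So there are $\mathcal L'$ and $C'\ge1$ that work for the projections of the directions onto every proper subset of the coordinates. We may assume that $\mathcal L'$ contains $\mathbb R^I$ and is closed under intersection.

Let $\mu>0$ be a lower bound for the moduli of the nonzero entries of the $d_i$, and put
$$\vartheta=\frac{2\gamma-1}4,\quad c=1+2\max_i|d_i|,\quad\Gamma=\frac{2C'c^2}\vartheta,\quad M=\max\Big\{1,\frac1{\mu\vartheta},\Big(\frac{\Gamma^n}\vartheta\Big)^{1/2}\Big\}.$$
For $T\subset\{1{:}n\}$, define $B_T:\mathbb R^T\to\mathbb R^I$ by $(B_T\xi)_i=\langle(d_i)_T,\xi\rangle$. Let $\mathcal L$ consist of all subspaces $L+\operatorname{im}B_T$ with $L\in\mathcal L'$.

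*Rounding.* There is $C_1$ with the following property. If $\beta$ is $C_1$-separated from $\mathcal L$, then for all $T$ and $\xi^0\in\mathbb R^T$ there are $\xi$ and $\rho\in[1,C_1]$ such that
$$|\xi-\xi^0|\le\rho,\qquad\beta+B_T\xi\ \text{ is $C'cM\rho$-separated from }\mathcal L'. \tag{A.1}$$

To see this, choose $\kappa\ge1$ such that, for all $L,L'\in\mathcal L'$ and all $T$:

- $\operatorname{dist}(y,L\cap L')\le\kappa\operatorname{dist}(y,L')$ for $y\in L$;
- each $y\in L+\operatorname{im}B_T$ can be moved into $L$ by adding some $B_T\zeta$ with $|\zeta|\le\kappa\operatorname{dist}(y,L)$.

Put $\Lambda=1+\kappa^2C'cM$ and $C_1=\Lambda^{|I|}$. Start with $\xi=\xi^0$, $\rho=1$ and $L=\mathbb R^I$.

Suppose that $y=\beta+B_T\xi\in L$ is not separated as required. Then some $L'\in\mathcal L'$ with $y\notin L'$ satisfies $\operatorname{dist}(y,L\cap L')\le\kappa C'cM\rho$. So $\beta$ lies within $C_1$ of $(L\cap L')+\operatorname{im}B_T$, and hence belongs to it. We can therefore bring $y$ into $L\cap L'$ by moving $\xi$ by at most $(\Lambda-1)\rho$. Replace $L$ by $L\cap L'$ and $\rho$ by $\Lambda\rho$. The dimension of $L$ drops, so there are at most $|I|$ such rounds. This justifies the bounds by $C_1$ and proves (A.1).

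*The estimate.* Arrange the weights in increasing order. Let $T$ index those that precede the first jump by a factor of at least $\Gamma$, or all of them if there is no such jump. With $\bar w=\max_Tw_j$, we have $w_j\ge\Gamma^{-n}\bar w$ on $T$ and $w_j\ge\Gamma\bar w$ off $T$.

Let $y^k=(Wv^k)_T$, and let $k_1$ maximize $E_k$. Apply (A.1) to $\xi^0=y^{k_1}$ and put $\Delta=M\rho$. Let $k_0$ be the least index with $|y^k-\xi|\le2\Delta$ for $k_0\le k\le k_1$.

Between $k_0$ and $k_1$, the coordinates outside $T$ satisfy (3.1) with offsets $\beta+B_T\xi$ and $\delta=c\Delta$. The induction hypothesis gives
$$E_{k_1}-E_{k_0}\le\frac{C'c^2\Delta^2}{\Gamma\bar w}+\sum_{j\in T}\frac{(y_j^{k_1}-\xi_j)^2-(y_j^{k_0}-\xi_j)^2}{2w_j}\le\frac{\vartheta\Delta^2-\frac12|y^{k_0}-\xi|^2}{\bar w}. \tag{A.2}$$
The left side is nonnegative and $\vartheta\le1/4$, so $|y^{k_0}-\xi|<\Delta$.

Suppose $k_0>0$, and write $s,d$ for $s_{k_0},d^{k_0}$. Then $|y^{k_0}-y^{k_0-1}|>\Delta$. Hence $s\langle d,Wd\rangle\ge\mu\Delta\ge1/\vartheta$ and $s^2\langle d,Wd\rangle>\Delta^2/\bar w$. By (3.1),
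$$E_{k_0}-E_{k_0-1}\le s-2\vartheta s^2\langle d,Wd\rangle<-\vartheta\Delta^2/\bar w.$$
Together with (A.2), this gives $E_{k_1}<E_{k_0-1}$, a contradiction.

Thus $k_0=0$, and (A.2) proves the lemma with $C=M^2C_1^2$. ∎

**Proof of Lemma 3.2.** Apply Lemma 3.1 with $\beta=0$, which belongs to every subspace. If $w_j$ is the least weight, we get $|w_jv_j^k|\le(2C)^{1/2}\delta$ at all vertices, and hence at all test points. After deleting coordinate $j$, the hypothesis holds with $\delta$ multiplied by a constant. The assertion follows by induction on the dimension. ∎

**Proof of Lemma 3.3.** Replacing $\gamma$ by $(\gamma+1/2)/2$ makes all the assumed inequalities strict. Indeed, either $\langle d^k,g\rangle$ strictly increases along the edge, or it equals $d_0^k\ne0$. We may then replace $g_0$ by $1+w_0v_0$ with a sufficiently small $w_0>0$. Thus we may assume $|g_j'/w_j-1|\le\eta_0$ for all $j$, including $j=0$.

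First consider a perturbed linear path,
$$z^k=z^{k-1}+s_kd^k+\chi^k,\qquad\langle d^k,W\hat z^k\rangle\le0,\qquad\hat z^k=z^{k-1}+\gamma s_kd^k. \tag{A.3}$$
Define an adjoint sequence backwards from $y^{K+1}=0$ by
$$y^k=y^{k+1}-\tau_kWd^k,\qquad\hat y^k=y^{k+1}-\gamma\tau_kWd^k,$$
where $\tau_k\ge0$ is the least number with $\langle d^k,\hat y^k\rangle\le-1$. Equality holds if $\tau_k>0$. Lemma 3.2, applied to $W^{-1}y^k$ with the directions $-d_i$ and $\delta=1$, gives $|y^k|\le C$. Direct expansion shows that
$$\langle y^k,z^{k-1}\rangle-\langle y^{k+1},z^k\rangle=-\tau_k\langle d^k,W\hat z^k\rangle-s_k\langle d^k,\hat y^k\rangle-\langle y^{k+1},\chi^k\rangle\ge s_k-C|\chi^k|.$$
Summing, we get $\sum s_k\le C(|z^0|+\sum|\chi^k|)$. If $z^K=z^0$, we may apply this to arbitrarily many repetitions of the path, and obtain
$$\sum_ks_k\le C\sum_k|\chi^k|. \tag{A.4}$$

For the given path, put $z^{k-1}=W^{-1}g(\hat v^k)-\gamma s_kd^k$ for $k=1{:}K$, and $z^K=z^0$. The map $\zeta(v)=W^{-1}g(v)-v$ is $\eta_0$-Lipschitz, and (A.3) holds with
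$$\chi^k=\zeta(\hat v^{k+1})-\zeta(\hat v^k)\quad(k<K),\qquad\chi^K=\zeta(\hat v^1)-\zeta(\hat v^K)+v^0-v^K.$$
Hence
$$\sum_k|\chi^k|\le|v^K-v^0|+2\eta_0\max_i|d_i|\sum_ks_k.$$
For small $\eta_0$, the last term is absorbed by the left side of (A.4). ∎
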